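\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Fc}{\mathcal F}

\begin{document}

\title{A Sharp Threshold for Output-to-State Stability and Robust\\ Output Feedback for Heat Equations with Logarithmic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a scalar semilinear heat equation with Dirichlet conditions on a smooth bounded domain of any dimension. The state is measured on one open set and controlled on another. For the source $\lambda s\log^p(1+|s|)$ with $\lambda,p>0$, which causes blow-up when $p>1$, we prove that output-to-state stability (OSS) holds for all domains and sensor sets if and only if $p<2$. The same condition is necessary and sufficient for the existence, for all domains, sensor sets and actuator sets, of a dynamic output feedback that makes the closed loop globally input-to-state stable with respect to disturbances and measurement noise. The positive results extend to classes of reaction terms that satisfy a structural condition at infinity. They rest on a nonlinear observability inequality that needs no a priori bound on the solution.
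\end{abstract}

\section{Introduction}

An unstable system can be stabilized from partial measurements only if a large state becomes visible in the output. Output-to-state stability (OSS) \cite{SW} turns this requirement into an estimate: up to a decaying transient, past outputs bound the state. For ordinary differential equations, OSS and its version with inputs (IOSS) are characterized by Lyapunov functions and norm estimators \cite{KSW}, and they are used in global output feedback design \cite{PA}.

\textbf{Output-to-state stability in infinite dimensions.}
Chen, Mironchenko and Wirth characterized OSS by Lyapunov functions for linear \cite{CMWlin} and nonlinear \cite{CMW} infinite-dimensional systems. They name observer design for nonlinear distributed parameter systems as a goal of this theory. Their nonlinear example \cite[Section 7]{CMW} is a reaction-diffusion equation whose reaction term satisfies $sf(s)\le Cs^2$ and whose output is the $L^1$ norm over the whole domain. There, solutions cannot blow up and no part of the domain is hidden from the sensor.

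This leads to two questions. Which reaction-diffusion equations are OSS when the sensor covers only a small set and solutions can blow up? And can OSS then be used to build a feedback that works for all initial states and tolerates noise?

\textbf{Heat equations with blow-up.}
The standard test case is $x_t=\Delta x+f(x)$ with
\begin{equation}\label{model}
f(s)=\lambda s\log^p(1+|s|).
\end{equation}
For $\lambda>0$ and $p>1$, large positive solutions blow up. For sources of this growth, the blow-up of positive solutions changes from global to localized at $p=2$ \cite{Lacey,GV}.

The open-loop control problem, in which the initial state is known exactly, is well developed. Fern\'andez-Cara and Zuazua \cite{FCZ} proved global null controllability from any open set for $p<3/2$. This exponent comes from the observability cost $\exp(C\|a\|_\infty^{2/3})$ of the heat equation with a potential $a$; see also \cite{DZZ}. Le Balc'h passed it under sign conditions \cite{LB20}, and recently treated \eqref{model} for $1<p<2$ \cite{LB26}. The case $p=2$ is settled for every $\lambda$ in \cite{Crit}. In contrast, the global output feedback results known to us, such as \cite{LP,SF}, assume a sector or global Lipschitz condition, which excludes blow-up.

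\textbf{Contribution.}
We answer both questions for \eqref{model} with $\lambda,p>0$ (Theorem~\ref{thm:main}): \emph{OSS for all domains and sensor sets, robust stabilizability by output feedback for all domains, sensor sets and actuator sets, and the inequality $p<2$ are equivalent.} The proof has three parts.

First, Theorem~\ref{thm:oss} bounds the state by the output and input on an arbitrarily short time window, with constants independent of the solution. It needs a one-sided condition on $f$ (Assumption~\ref{A1}) and implies IOSS. We keep the reaction term inside the Carleman estimate, where an integration by parts saves one power of the logarithm. Nonlinear terms have been treated in this way for other equations in \cite{Ru,DFLZ}. We then choose the time window by a doubling argument in the spirit of \cite{PQS}.

Second, Theorem~\ref{thm:fb} gives an output feedback that achieves input-to-state stability (ISS) with exponential decay and polynomial gains. It needs $f'$ to vary slowly at infinity (Assumption~\ref{A2}). The controller knows no bound on the initial state, the disturbance or the noise. Combining OSS with controllability does not directly give this result, because OSS only estimates the size of the state. To estimate the state itself, one must observe the difference of two solutions, and its equation has a rough potential. At amplitude $e^M$ the classical estimate multiplies the noise by $\exp(CM^{2p/3})$, which exceeds the amplitude when $p>3/2$. Our controller therefore begins by making the state much \emph{larger}: it drives the system close to a known positive solution. There the potential is nearly constant in space, and estimation becomes cheap. The controller then steers the estimate to zero, while a supervisor based on the OSS estimate corrects wrong guesses of the amplitude. Alternating excitation and steering goes back to Coron \cite{Cor94}, and the supervisor adapts the zooming strategy of \cite{BL,LN}.

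Third, Theorem~\ref{thm:neg} shows that blow-up can be hidden from the sensor if $p>2$ and the sensor set is not dense, or if $p=2$ and the sensor set misses a large enough ball. No output feedback is then robustly stabilizing, even if it acts on the whole domain. In view of \cite{Crit}, at $p=2$ detectability can fail while controllability still holds.

\textbf{Organization.}
Section~\ref{sec:set} states the problem and the criterion. Section~\ref{sec:car} contains the Carleman estimates, and Section~\ref{sec:oss} the OSS theorem. Sections~\ref{sec:scale} and~\ref{sec:fb} construct the feedback. Section~\ref{sec:neg} treats $p\ge2$, and Section~\ref{sec:dis} discusses the results. The classical facts that we use are stated in the Appendix as (F1)--(F5).

\textbf{Notation.}
The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning, and $\log_+s:=\log\max\{1,s\}$. A \emph{polynomial gain} is a function $\gamma(r)=C(r+r^q)$ with $C,q\ge1$. Sums and compositions of polynomial gains are bounded by polynomial gains, and $\gamma(ar)\le a\gamma(r)$ for $a\in[0,1]$. We write $\mathbb B_R$ for the open ball of radius $R$ about the origin. The space $W^{2,1}_q$ consists of the functions with one time derivative and two space derivatives in $L^q$. The first Dirichlet eigenpair of $-\Delta$ is $(\lambda_1,\phi_1)$, with $\phi_1>0$ and $\max\phi_1=1$.

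\section{Problem setting}\label{sec:set}

Let $\Omega\subset\R^n$, $n\ge1$, be bounded, open and connected, with $C^\infty$ boundary. The sensor set $\omega$ and the actuator set $\omega_c$ are nonempty open subsets of $\Omega$. Let $f\in C^1(\R)$ with $f(0)=0$. We study
\begin{equation}\label{sys}
x_t=\Delta x+f(x)+u+d,\qquad x|_{\partial\Omega}=0,\qquad x(0)=x_0,\qquad y=x|_\omega .
\end{equation}
The state space is $X:=\{x\in C(\overline\Omega): x|_{\partial\Omega}=0\}$ with the supremum norm, and $Y:=L^2(\omega)$. The control $u$ and the disturbance $d$ belong to $L^\infty(\Omega\times(0,T))$ for every $T$, and $u$ vanishes outside $\omega_c$. The controller receives $\tilde y=y+v$, where the noise $v$ is a continuous $Y$-valued function.

For a time interval $I$ we put $\|d\|_I:=\|d\|_{L^\infty(\Omega\times I)}$ and $\|y\|_I:=\sup_{t\in I}\|y(t)\|_Y$, and likewise for $u$ and $v$. We omit $I$ when it is the whole interval under consideration.

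System \eqref{sys} has a unique maximal mild solution $x\in C([0,t_m),X)$. It has the boundedness-implies-continuation (BIC) property: if $t_m<\infty$, then $x$ is unbounded. Moreover, $x\in W^{2,1}_q(\Omega\times I)$ for all $q<\infty$ and all compact intervals $I\subset(0,t_m)$ \cite{LSU}.

\begin{definition}
System \eqref{sys} is \emph{IOSS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy
\[
\|x(t)\|_X\le\beta(\|x_0\|_X,t)+\gamma\big(\|y\|_{[0,t]}+\|u+d\|_{[0,t]}\big),\qquad t\in[0,t_m).
\]
It is \emph{OSS} if this holds for the solutions with $u=d=0$.
\end{definition}

\begin{definition}
An \emph{output feedback} is a family of causal maps, indexed by the initial state $N_0>0$ of the controller, which assign to each $\tilde y\in C([0,T],Y)$, $T>0$, a bounded control on $[0,T]$. It is \emph{ISS-stabilizing} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. For all $x_0$, all $N_0$ and all bounded $d,v$, the closed loop has a unique maximal solution, this solution is global, and
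\[
\|x(t)\|_X\le\beta(\|x_0\|_X+N_0,t)+\gamma(\|d\|+\|v\|),\qquad t\ge0.
\]
\end{definition}

We use two conditions on the reaction term.

\begin{assumption}\label{A1}
We have $f=f_0+f_1$ with continuous $f_0,f_1$ such that, with $F(s):=\int_0^sf_0$ and $H(s):=sf_0(s)-2F(s)$,
\[
\limsup_{|s|\to\infty}\frac{H(s)}{s^2\log|s|}\le0,\qquad \lim_{|s|\to\infty}\frac{f_1(s)}{s\log^{3/2}|s|}=0.
\]
\end{assumption}

\begin{assumption}\label{A2}
There is $g\in C^1(\R)$ such that
\[
\lim_{\ell\to+\infty}\frac{g'(\ell)}{\ell}=0,\qquad \lim_{|s|\to\infty}\frac{f'(s)-g(\log|s|)}{\log^{3/2}|s|}=0.
\]
\end{assumption}

\begin{remark}\label{rem:ass}
Assumption~\ref{A2} implies Assumption~\ref{A1}. Indeed, take $g=0$ on $(-\infty,0]$ without loss of generality, and put $f_0(s)=sg(\log|s|)$. Then $H'(s)=sg'(\log|s|)$ and $f_1'(s)=o(\log^{3/2}|s|)$.

The function \eqref{model} with $0<p<2$ and $\lambda\in\R$ satisfies Assumption~\ref{A2}, with $g(\ell)=\lambda\ell^p$ for large $\ell$. If $f_0=f$, then $H'=s^2(f/s)'$. Hence Assumption~\ref{A1} also covers $|s|\log^p(1+|s|)$ for $0<p<2$, and every $f$ for which $f(s)/s$ is eventually nonincreasing in $|s|$, such as $s-s^3$.
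\end{remark}

\begin{theorem}[Criterion for OSS and robust stabilizability]\label{thm:main}
Fix $n\ge1$, and let $f$ be given by \eqref{model} with $\lambda,p>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $p<2$.
\item[(ii)] System \eqref{sys} is OSS for all $\Omega$ and $\omega$.
\item[(iii)] System \eqref{sys} is IOSS for all $\Omega$ and $\omega$.
\item[(iv)] System \eqref{sys} has an ISS-stabilizing output feedback for all $\Omega$, $\omega$ and $\omega_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:ass} and Theorems~\ref{thm:oss} and~\ref{thm:fb} below, (i) implies (iii) and (iv). Clearly (iii) implies (ii). If $p\ge2$, then (ii) and (iv) fail by Theorem~\ref{thm:neg}.
\end{proof}

\section{Carleman estimates containing the reaction term}\label{sec:car}

In this section and in Section~\ref{sec:scale}, $B\ge1$ is a parameter, $\delta:=1/B$ and $Q:=\Omega\times(0,\delta)$. The reaction rate will be of order $B^2$, and we seek costs of order $e^{CB}$. Unless stated otherwise, the constants $c,C>0$ in these two sections depend only on $\Omega,\omega,\omega_c$.

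Let $\Oc$ be $\omega$ or $\omega_c$. Fix an open ball $\Oc_0\Subset\Oc$ and put $Q_0:=\Oc_0\times(0,\delta)$. By (F1) there is $\eta\in C^\infty(\overline\Omega)$ with $\eta\le-1$, with outer normal derivative $\partial_{\mathbf n}\eta\le0$ on $\partial\Omega$, and with
\begin{equation}\label{eta}
|\nabla\eta|^2\ge c,\qquad \Delta\eta\ge0,\qquad 2\nabla^2\eta+\Delta\eta\,\mathrm{Id}\ge c\,\mathrm{Id},\qquad 2\nabla^2\eta(\nabla\eta,\nabla\eta)-|\nabla\eta|^2\Delta\eta\ge c
\end{equation}
on $\overline\Omega\setminus\Oc_0$. For $k\ge1$ we use either $\tau(t)=k/t$ or $\tau(t)=k/t+k/(\delta-t)$. In both cases
\begin{equation}\label{tau}
\tau\ge kB,\qquad|\tau'|\le\tau^2/k,\qquad|\tau''|\le2\tau^3/k^2 .
\end{equation}
Constants do not depend on $k$ until $k$ is fixed. Put
\[
\Phi:=\tau\eta,\qquad\Theta:=|\nabla\Phi|^2+\Phi_t,\qquad Aw:=w_t+2\nabla\Phi\cdot\nabla w+2(\Delta\Phi)w,
\]
and $I(w):=\iint_Q(\tau^3w^2+\tau|\nabla w|^2)$. Let $\mathcal W$ be the space of functions in $W^{2,1}_2(Q)$ that vanish on $\partial\Omega\times(0,\delta)$. We allow perturbations by bounded potentials $W$ such that
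\begin{equation}\label{W}
|W|\le c_*B\big(B^{1/2}+\log\tau+|\log\phi_1|\big).
\end{equation}

\begin{lemma}\label{lem:car}
There are $c,C>0$ with the following property. For every $c_*$ there is $k_0$ such that, for $k\ge k_0$, $B\ge1$, $x\in\mathcal W$, $R\in L^2(Q)$ and $W$ as in \eqref{W}, the function $w:=e^\Phi x$ satisfies
\begin{align*}
cI(w)\le{}&\iint_Qe^{2\Phi}(x_t-\Delta x-R-Wx)^2+\iint_Qe^\Phi R\,Aw\\
&+C\iint_{Q_0}\tau^3e^{2\Phi}(x^2+|\nabla x|^2)+\frac12\int_\Omega\Theta w^2\Big|_{t=\delta}.
\end{align*}
For the second choice of $\tau$, the last term is absent.
\end{lemma}

\begin{proof}
Let $G:=x_t-\Delta x-R-Wx$. Direct calculation gives
\[
(-\Delta w-\Theta w-e^\Phi R)+Aw=e^\Phi G+Ww+(\Delta\Phi)w.
\]
Since $ab\le(a+b)^2/4$, it follows that
\begin{equation}\label{c1}
\iint_Q(-\Delta w-\Theta w)Aw\le\iint_Qe^\Phi R\,Aw+\iint_Qe^{2\Phi}G^2+\iint_Q\big(W^2+(\Delta\Phi)^2\big)w^2 .
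\end{equation}
We have $|\log\phi_1|\le\log\tau+(\tau\phi_1)^{-1}$. By \eqref{tau}, \eqref{W} and Hardy's inequality (F2), the last integral is at most
\[
C(1+c_*^2)\iint_Q\Big((B^3+B^2\log^2\tau+\tau^2)w^2+B^2\tau^{-2}|\nabla w|^2\Big)\le\frac{C(1+c_*^2)}{k}I(w).
\]
We integrate by parts, first for smooth $x$ and then by density. The left side of \eqref{c1} equals
\begin{align*}
&\iint_Q\Big(2\nabla^2\Phi(\nabla w,\nabla w)+\Delta\Phi|\nabla w|^2\Big)
+\iint_Q\Big(\tfrac12\Theta_t+\nabla\Theta\cdot\nabla\Phi-\Theta\Delta\Phi-\Delta^2\Phi\Big)w^2\\
&\quad-\int_0^\delta\!\!\int_{\partial\Omega}\partial_{\mathbf n}\Phi\,(\partial_{\mathbf n}w)^2+\frac12\int_\Omega\big(|\nabla w|^2-\Theta w^2\big)\Big|_{t=\delta}.
\end{align*}
No term arises at an endpoint where $\tau$ is infinite, because $\eta\le-1$. The contribution of $\partial\Omega$ is nonnegative. By \eqref{tau}, the coefficient of $w^2$ in the second integral differs from
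\[
\tau^3\big(2\nabla^2\eta(\nabla\eta,\nabla\eta)-|\nabla\eta|^2\Delta\eta\big)
\]
by at most $C\tau^3/k$. By \eqref{eta}, the first two integrals are therefore together at least
\[
(c-C/k)I(w)-C\iint_{Q_0}(\tau^3w^2+\tau|\nabla w|^2).
\]
It remains to use $|\nabla w|\le e^\Phi(|\nabla x|+C\tau|x|)$ and to take $k$ large.
\end{proof}

Our first application takes $R$ to be the nonlinear term.

\begin{proposition}\label{prop:obs}
For every $c_*$ there is $C_*=C_*(\Omega,\omega,c_*)$ such that the following holds for all $B\ge1$. Let $f_0$ be continuous and vanish near $0$, and define $F,H$ as in Assumption~\ref{A1}. Let $x\in\mathcal W\cap C([0,\delta],X)$ solve $x_t-\Delta x=f_0(x)+Wx+d$. Suppose that on $Q$
\[
H(x)\le Bx^2,\qquad\max\{xf_0(x),2F(x)\}\le B^2x^2,\qquad |W|\le\min\big\{3B^2,\,c_*B(B^{1/2}+|\log\phi_1|)\big\}.
\]
Then $\|x(\delta)\|_X\le e^{C_*B}(\|y\|+\|d\|)$, where $y=x|_\omega$.
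\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:car} with $\Oc=\omega$, the second choice of $\tau$, and $R=f_0(x)$. Let $\Xi:=\Phi_t+2|\nabla\Phi|^2+\Delta\Phi$. Then
\[
e^\Phi f_0(x)Aw=e^{2\Phi}\big[(\partial_t+2\nabla\Phi\cdot\nabla)F(x)+(\Xi+\Delta\Phi)xf_0(x)\big].
\]
Since $F(x)$ vanishes on $\partial\Omega$, integration by parts gives
\begin{equation}\label{key}
\iint_Qe^\Phi f_0(x)Aw=\iint_Qe^{2\Phi}\big[\Xi\,H(x)+\Delta\Phi\,xf_0(x)\big].
\end{equation}
Outside $Q_0$ we have $0\le\Xi\le C\tau^2$ and $0\le\Delta\Phi\le C\tau$ for large $k$. There the integrand on the right is at most $C(\tau^2B+\tau B^2)w^2\le C\tau^3w^2/k$, and this is absorbed by $cI(w)$.

In $Q_0$ we use $P:=B^2x^2-xf_0(x)\ge0$. The hypotheses give $-P\le H(x)\le Bx^2$ and $|xf_0(x)|\le B^2x^2+P$. So the integrand is at most $C\tau^4e^{2\Phi}(x^2+P)$. Now fix $k$. As $\tau^6e^{2\Phi}\le C$, we obtain
\begin{equation}\label{c2}
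\iint_Qe^{2\Phi}x^2\le C\|d\|^2+C\iint_{Q_0}\tau^{-2}\big(x^2+|\nabla x|^2+P\big).
\end{equation}
Take $0\le\chi\in C_c^\infty(\omega)$ with $\chi=1$ on $\Oc_0$. Multiplying the equation by $\tau^{-2}\chi x$ gives
\[
\iint_Q\tau^{-2}\chi(|\nabla x|^2+P)=\iint_Q\Big[\tfrac12(\tau^{-2})'\chi+\tfrac12\tau^{-2}\Delta\chi+\tau^{-2}\chi(B^2+W)\Big]x^2+\iint_Q\tau^{-2}\chi xd .
\]
The bracket is bounded by $C$ and supported in $\omega$. Hence the right side of \eqref{c2} is at most $C(\|y\|+\|d\|)^2$.

On $[\delta/4,3\delta/4]$ we have $\tau\le6kB$. Thus $\|x(s)\|_{L^2}\le e^{CB}(\|y\|+\|d\|)$ for some $s$ in this interval, where $C$ now depends on $c_*$. Apply (F3) on $[s,\delta]$ with the potential $f_0(x)/x+W\le4B^2$.
\end{proof}

Our second application is linear and will be used for steering. As in \cite{BEG}, the weight is singular at one endpoint only. Put
\begin{equation}\label{Psi}
\tau:=\frac k{\delta-t},\qquad\Lambda:=k^2B^2\big(1+\max(|\nabla\eta|^2+|\eta|)\big),\qquad\Psi:=\tau\eta+\Lambda t+2kB\max|\eta| .
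\end{equation}

\begin{proposition}\label{prop:lin}
Let $\tau,\Psi$ be as in \eqref{Psi}. Let $W$ be bounded and satisfy \eqref{W}. Let $V$ be locally Lipschitz on $\overline\Omega\times[0,\delta)$ with
\begin{equation}\label{V}
|V|\le B^2,\qquad|V_t|+\tau|\nabla V|\le c_*B\tau^2 .
\end{equation}
If $k$ is large enough, depending only on $c_*$ and the geometry, then all $\psi\in\mathcal W$ satisfy
\[
\iint_Q\tau^3e^{2\Psi}\psi^2\le C\iint_Qe^{2\Psi}\big(\psi_t+\Delta\psi+(V+W)\psi\big)^2+C\iint_{Q_0}\tau^3e^{2\Psi}(\psi^2+|\nabla\psi|^2).
\]
\end{proposition}

\begin{proof}
Replace $t$ by $\delta-t$. Then $\tau=k/t$, and $\Psi$ equals $\Phi-\Lambda t$ up to an additive constant. Apply Lemma~\ref{lem:car} to $x=e^{-\Lambda t}\psi$ and $R=(V-\Lambda)x$. We have
\[
\iint_Qe^\Phi R\,Aw=\iint_Q\Big((V-\Lambda)\Delta\Phi-\tfrac12V_t-\nabla V\cdot\nabla\Phi\Big)w^2+\frac12\int_\Omega(V-\Lambda)w^2\Big|_{t=\delta}.
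\]
At $t=\delta$ we have $\Theta+V\le\Lambda$, so the two terms at $t=\delta$ have a nonpositive sum. The coefficient $-\Lambda\Delta\Phi$ is nonpositive outside $Q_0$ and at most $C\tau^3$ in $Q_0$. The other coefficients are bounded by $C(1+c_*)\tau^3/k$ and are absorbed for large $k$.
\end{proof}

\section{Output-to-state stability from a local sensor}\label{sec:oss}

Proposition~\ref{prop:obs} presupposes a bound on the solution. We now remove it.

\begin{theorem}[Nonlinear observability and IOSS]\label{thm:oss}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] For every $\theta>0$ there is $C=C(\Omega,\omega,f,\theta)$ such that every solution of \eqref{sys} satisfies, for $T\in(0,1]$ and $t\in[T,t_m)$,
\[
\|x(t)\|_X\le e^{C/T}\big(D+D^{1+\theta}\big),\qquad D:=\|y\|_{[t-T,t]}+\|u+d\|_{[t-T,t]} .
\]
\item[(ii)] System \eqref{sys} is IOSS with $\beta(r,t)=e^{-t}\gamma(r)$ and a polynomial gain $\gamma$.
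\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $u=0$. We may also assume that $f_0$ vanishes near $0$, since changing $f_0$ on a bounded set changes $H$ by a bounded function. From $(F/s^2)'=H/s^3$ we get $\limsup_{|s|\to\infty}F(s)/(s^2\log^2|s|)\le0$. Also $sf_0=H+2F$. Hence for every $\varepsilon>0$ there is $K\ge1$ such that $b(s):=K+\varepsilon\log_+|s|$ satisfies, for all $s$,
\begin{equation}\label{b}
H(s)\le b(s)s^2,\qquad\max\{sf_0(s),2F(s)\}\le b(s)^2s^2,\qquad|f_1(s)|\le b(s)^{3/2}|s| .
\end{equation}

(i). Let $C_*$ be the constant of Proposition~\ref{prop:obs} for $c_*=1$, and choose $\varepsilon$ with $(1-2C_*\varepsilon)^{-1}=1+\theta$. Shift time so that $t=T$. Put $a(s):=1/T+b(\|x(s)\|_X)$, and let $t_0$ maximize $s\,a(s)$ on $[0,T]$. Set $B:=2a(t_0)$ and $N:=\|x(t_0)\|_X$.

If $t_0<T$, then $a(t_0)>a(T)$. So in all cases $\|x(T)\|_X\le N$. Moreover $t_0a(t_0)\ge Ta(T)\ge1$, which gives $[t_0-1/B,t_0]\subset[t_0/2,t_0]$. By maximality, $a\le B$ on this interval. By \eqref{b}, Proposition~\ref{prop:obs} applies there with $W=f_1(x)/x$, where $W:=0$ at zeros of $x$. It yields
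\[
N\le e^{C_*B}D=e^{2C_*(K+1/T)}\max\{1,N\}^{2C_*\varepsilon}D .
\]
Solving for $N$ in the cases $N\le1$ and $N>1$ proves (i).

(ii). Use \eqref{b} with $\varepsilon=1/8$. Fix $t<t_m$, and put
\[
r:=\|x_0\|_X+\|d\|_{[0,t]},\qquad D:=\|y\|_{[0,t]}+\|d\|_{[0,t]},\qquad B:=2K+\log_+r .
\]
Suppose that $t\le1/B$. As long as $b(\|x(s)\|_X)\le B$, we have $f(x)/x\le2B^2$, and (F3) gives $\|x(s)\|_X\le e^{2B}r$. Since $b(e^{2B}r)\le3B/4$, continuity shows that this bound holds on all of $[0,t]$. If instead $t\ge1/B$, then (i) with $T=1/B$ and $\theta=1$ gives $\|x(t)\|_X\le e^{CB}(D+D^2)$.

As $e^B=e^{2K}\max\{1,r\}$, both cases give $\|x(t)\|_X\le\gamma_0(\|x_0\|_X+D)$ with a fixed polynomial gain $\gamma_0$. For $t\ge1$, (i) with $T=1$ gives $\|x(t)\|_X\le\gamma_0(D)$, after enlarging $\gamma_0$. Hence $\|x(t)\|_X\le e^{1-t}\gamma_0(2\|x_0\|_X)+\gamma_0(2D)$ for all $t<t_m$.
\end{proof}

\begin{remark}
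By \cite[Theorem 5.1]{CMW}, an OSS dynamical system with the BIC property has a coercive OSS Lyapunov function in implication form. Under Assumption~\ref{A1}, system \eqref{sys} with $u=d=0$ therefore has such a function for every sensor set.
\end{remark}

\section{Steering and estimation at a fixed scale}\label{sec:scale}

In this section we construct one cycle of the controller, for a truncated reaction term.

Let $\Fc_B$ be the set of $f\in C^1(\R)$ with $f(0)=0$ for which there is a $B$-Lipschitz function $g:\R\to[-B^2,B^2]$ such that
\[
|f'(s)-g(\log|s|)|\le B^{3/2},\qquad s\ne0 .
\]
Then $|f'|\le2B^2$, so all solutions are global. The substitution $x\mapsto x/N$ replaces $f$ by $f(N\,\cdot)/N$ and $g$ by $g(\cdot+\log N)$, so it preserves $\Fc_B$. We write $f[s,\sigma]:=\int_0^1f'(s+\vartheta(\sigma-s))\,d\vartheta$ for the divided difference.

\begin{lemma}\label{lem:dd}
For $f\in\Fc_B$, $(s,\sigma)\ne(0,0)$ and $\ell\in\R$,
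\[
|f[s,\sigma]-g(\ell)|\le3B^{3/2}+B\,\big|\log\max\{|s|,|\sigma|\}-\ell\big| .
\]
\end{lemma}

\begin{proof}
By symmetry assume $|s|\ge|\sigma|$. The mean of $|\log|r||$ over $r\in[\sigma/s,1]$ is at most $1$ if $\sigma/s\ge0$, and at most $2$ otherwise. Hence $|f[s,\sigma]-g(\log|s|)|\le B^{3/2}+2B$. Now use that $g$ is $B$-Lipschitz.
\end{proof}

For $M\in\R$, the \emph{reference solution} $\bar x$ is the solution with $u=d=0$ and $\bar x(0)=e^M\phi_1$. Let $\mu$ solve $\mu'=g(\mu)$, $\mu(0)=M$.

\begin{lemma}\label{lem:ref}
For $f\in\Fc_B$ we have $\bar x>0$ and $|\log\bar x-\mu|\le C(B^{1/2}+|\log\phi_1|)$ on $\Omega\times[0,2\delta]$.
\end{lemma}

\begin{proof}
Let $\rho(t):=C_0B^{1/2}(e^{Bt}-1)$ with $C_0\ge3$, so that $\rho'=B\rho+C_0B^{3/2}$. Lemma~\ref{lem:dd} gives $|f(s)/s-g(\mu)|\le3B^{3/2}+B|\log s-\mu|$ for $s>0$. Hence $e^{\mu+\rho}$ is a supersolution. For $\underline x:=e^{\mu-\rho}\phi_1^2$ we get
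\[
\frac{\underline x_t-\Delta\underline x-f(\underline x)}{\underline x}\le(3-C_0)B^{3/2}+2\lambda_1-2\frac{|\nabla\phi_1|^2}{\phi_1^2}+B\log\phi_1^{-2}.
\]
Hopf's lemma gives $|\nabla\phi_1|^2+\phi_1^2\ge c$. Moreover $B\log\phi_1^{-2}\le B\log(B/c)+c\phi_1^{-2}$. So $\underline x$ is a subsolution if $C_0=C_0(\Omega)$ is large. By comparison, $\underline x\le\bar x\le e^{\mu+\rho}$. Finally $\rho\le e^2C_0B^{1/2}$ on $[0,2\delta]$.
\end{proof}

Null controllability for \eqref{model} is known from \cite{LB26,Crit}. We need a cost bound that is uniform on $\Fc_B$, and we must also reach the large solution $\bar x$. We therefore give a full proof of the following statement.

\begin{proposition}\label{prop:steer}
Let $f\in\Fc_B$ and $d=0$, and let $x^*$ be the zero solution or a reference solution. For every $x_0\in X$ there is a control with $\|u\|\le e^{CB}\|x_0-x^*(0)\|_X$ such that $x(\delta)=x^*(\delta)$.
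\end{proposition}

\begin{proof}
By scaling, we may assume that $\xi_0:=x_0-x^*(0)$ has norm $1$. Take $\Oc=\omega_c$ and the weights \eqref{Psi}. They satisfy
\begin{equation}\label{Psi2}
|\Psi_t|+\tau|\nabla\Psi|\le C\tau^2,\qquad\Psi\le Ck^2B-\tau,\qquad\Psi\ge0\ \text{ for }t\le\delta/2 .
\end{equation}
Put $E:=\tau^{n+3}e^\Psi$ and $\mathcal Z:=\{\xi\in L^2(Q):|\xi|\le E\}$. We look for $x=x^*+\xi$ with $\xi\in\mathcal Z$.

\textbf{Step 1: Linearization.}
Let $\Psi^*:=\Psi$ if $x^*=0$, and $\Psi^*:=\max\{\Psi,\mu\}$ if $x^*=\bar x$. Put $V:=g(\Psi^*)$. For $\xi\in\mathcal Z$ define
\[
\theta:=\min\{1,(e^{-\Psi}|\xi|-1)_+\},\qquad W:=\theta\,(f[x^*,x^*+\xi]-V),\qquad h:=(1-\theta)(f[x^*,x^*+\xi]-V)\,\xi .
\]
Then
\begin{equation}\label{split}
f(x^*+\xi)-f(x^*)=(V+W)\xi+h,\qquad|V+W|\le2B^2,\qquad|h|\le6B^2e^\Psi .
\end{equation}
Where $\theta\ne0$, we have $0\le\log|\xi|-\Psi\le(n+3)\log\tau$. The numbers $\max\{|x^*|,|x^*+\xi|\}$ and $\max\{|x^*|,|\xi|\}$ agree up to a factor $2$. At these points Lemma~\ref{lem:ref} therefore gives
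\[
\big|\log\max\{|x^*|,|x^*+\xi|\}-\Psi^*\big|\le C(B^{1/2}+\log\tau+|\log\phi_1|).
\]
By Lemma~\ref{lem:dd}, $W$ satisfies \eqref{W}. By \eqref{Psi2} and $|\mu'|\le B^2$, $V$ satisfies \eqref{V}. In both cases $c_*$ is independent of $k$, $B$, $f$, $x^*$ and $\xi$. So Proposition~\ref{prop:lin} applies for all large $k$.

\textbf{Step 2: The linear problem.}
Fix $\xi\in\mathcal Z$ and let $L:=\partial_t-\Delta-V-W$. We claim that, for large $k$, there are $\tilde\xi\in\mathcal Z$ and a control $u$ with
\begin{equation}\label{linp}
L\tilde\xi=h+u,\qquad\tilde\xi|_{\partial\Omega}=0,\qquad\tilde\xi(0)=\xi_0,\qquad|u|\le E .
\end{equation}
Put $\xi^*:=(1-2Bt)_+e^{t\Delta}\xi_0$ and $h^*:=h-L\xi^*$. By \eqref{Psi2} and \eqref{split}, $|\xi^*|\le e^\Psi$ and $|h^*|\le10B^2e^\Psi$. Since $\|\tau^{-3/2}\|_{L^2(Q)}\le CB^{-2}$, we have
\[
\Big|\iint_Qh^*\psi\Big|\le C\|\tau^{3/2}e^\Psi\psi\|_{L^2(Q)},\qquad\psi\in\mathcal W .
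\]
Let $L^*$ be the formal adjoint of $L$. Proposition~\ref{prop:lin} and the Hahn--Banach theorem give $\zeta$ with $\|e^{-\Psi}\zeta\|_{L^2(Q)}\le C$, and $u^0\in L^2(0,\delta;H^{-1}(\Omega))$ supported in $\overline{Q_0}$, such that
\[
\iint_Q\zeta\,L^*\psi=\iint_Qh^*\psi+\langle u^0,\psi\rangle,\qquad\psi\in\mathcal W .
\]
The operator $L^*$ maps $\{\psi\in\mathcal W:\psi(\delta)=0\}$ onto $L^2(Q)$. Hence $\zeta$ is the weak solution of $L\zeta=h^*+u^0$ with zero initial and boundary data. Extend $\zeta$ and $h^*$ by zero to $t<0$.

Fix $\chi\in C_c^\infty(\omega_c)$ with $\chi=1$ near $\overline{\Oc_0}$. For $z\in\operatorname{supp}(1-\chi)$, consider the backward parabolic cylinder of radius $1/\tau(t)$ at $(z,t)$. For large $k$ it misses $\overline{Q_0}$, and its base lies in $\Omega$ if $z\in\operatorname{supp}\nabla\chi$. Since $\tau$ is increasing, \eqref{Psi2} shows that $\Psi$ varies by at most $C$ on the part of this cylinder in $Q$. So (F4) yields
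\[
|\zeta|\le C\tau^{n/2+1}e^\Psi\ \text{ on }\operatorname{supp}(1-\chi),\qquad|\nabla\zeta|\le C\tau^{n/2+2}e^\Psi\ \text{ on }\operatorname{supp}\nabla\chi .
\]
Define $\tilde\xi:=\xi^*+(1-\chi)\zeta$ and $u:=-\chi h^*+2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi$. Then $L\tilde\xi=h+u$ and $|\tilde\xi|+|u|\le C\tau^{n/2+2}e^\Psi$. As $\tau\ge k$ and $C$ does not depend on $k$, this is at most $E$ for large $k$. This proves the claim, and we now fix $k$.

\textbf{Step 3: Fixed point.}
Let $\mathcal S(\xi)$ be the set of all $\tilde\xi\in\mathcal Z$ that satisfy \eqref{linp} with some control. It is nonempty and convex. By \eqref{Psi2}, $E\le e^{CB}$. Thus $\tilde\xi_t-\Delta\tilde\xi$ is uniformly bounded, and all sets $\mathcal S(\xi)$ lie in one compact subset of $L^2(Q)$.

The graph of $\mathcal S$ is closed. Indeed, $W$ and $h$ are uniformly bounded and depend continuously on the pointwise value of $\xi$. So we can pass to the limit in \eqref{linp} along a subsequence on which $\xi$ converges almost everywhere and $u$ converges weakly$^*$.

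By (F5) there is $\xi\in\mathcal S(\xi)$. By \eqref{split}, $x=x^*+\xi$ solves \eqref{sys} with $|u|\le e^{CB}$. Since $E\to0$ uniformly as $t\to\delta$, we have $\xi(\delta)=0$.
\end{proof}

We can now halve a given bound on the state, using only noisy local measurements.

\begin{proposition}[One cycle]\label{prop:cycle}
There is $C_1=C_1(\Omega,\omega,\omega_c)$ such that for all $B\ge3$, $f\in\Fc_B$ and $N>0$ there is a causal map $\tilde y\mapsto u$ on $[0,3\delta]$ with the following properties.
\begin{enumerate}
\item[(i)] $\|u\|\le e^{C_1B}N$ for every $\tilde y$.
\item[(ii)] If $\|x_0\|_X\le N$ and $\nu:=\|d\|+\|v\|\le e^{-C_1B}N$, then the closed loop satisfies $\|x(t)\|_X\le e^{C_1B}N$ on $[0,3\delta]$, and $\|x(3\delta)\|_X\le N/2$.
\end{enumerate}
The control on $[0,2\delta]$ is fixed. The control on $[2\delta,3\delta]$ is chosen at time $2\delta$ from a finite list.
\end{proposition}

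\begin{proof}
By scaling, let $N=1$. By (F3), any two solutions satisfy
\begin{equation}\label{lip}
\|x_1(t)-x_2(t)\|_X\le e^{6B}\big(\|x_1(s)-x_2(s)\|_X+\|u_1+d_1-u_2-d_2\|\big),\qquad0\le s\le t\le3\delta .
\end{equation}

\textbf{Step 1: Excitation.}
Let $\bar x$ be the reference solution with $M=11B$. Then $|\mu-M|\le2B$ on $[0,2\delta]$. On $[0,\delta]$ apply a control from Proposition~\ref{prop:steer} that steers the initial state $0$ to $\bar x(\delta)$. On $J:=[\delta,2\delta]$ put $u=0$.

Call a solution with this control \emph{admissible} if $\|x_0\|_X\le1$ and $\|d\|\le1$. By \eqref{lip}, admissible solutions satisfy $|x-\bar x|\le e^{7B}$ on $\Omega\times J$.

\textbf{Step 2: Observation of differences.}
Let $x_1,x_2$ be admissible. On $\Omega\times J$ put $W:=f[x_1,x_2]-g(\mu)$, so that $|W|\le3B^2$. We claim that
\[
|W|\le CB(B^{1/2}+|\log\phi_1|).
\]
Where $\bar x\ge e^{8B}$, both $x_1$ and $x_2$ lie in $[\bar x/2,2\bar x]$, and the claim follows from Lemmas~\ref{lem:dd} and~\ref{lem:ref}. At all other points $\mu-\log\bar x\ge B$. There Lemma~\ref{lem:ref} gives $B\le C(B^{1/2}+|\log\phi_1|)$, and the claim follows from $|W|\le3B^2$.

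The function $\xi:=e^{M-\mu}(x_1-x_2)$ solves $\xi_t-\Delta\xi=W\xi+e^{M-\mu}(d_1-d_2)$ on $J$. Proposition~\ref{prop:obs} with $f_0=0$ gives
\begin{equation}\label{inc}
\|x_1(2\delta)-x_2(2\delta)\|_X\le e^{CB}\big(\|y_1-y_2\|_J+\|d_1-d_2\|_J\big).
\end{equation}

\textbf{Step 3: Estimation and steering.}
Let $\kappa>0$. The admissible solutions with $d=0$ are bounded in $W^{2,1}_q(\Omega\times J)$ for every $q<\infty$. So their outputs form a precompact subset of $C(J,Y)$. Choose finitely many of these solutions, $x^1,\dots,x^m$, whose outputs $y^1,\dots,y^m$ form a $\kappa$-net of this subset.

At time $2\delta$ the controller selects the smallest index $i$ that minimizes $\|y^i-\tilde y\|_J$. On $[2\delta,3\delta]$ it applies a control from Proposition~\ref{prop:steer}, fixed in advance, that steers $x^i(2\delta)$ to zero. All the controls used are bounded by $e^{CB}$, with $C$ independent of $\kappa$.

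Suppose that $\|x_0\|_X\le1$ and $\nu\le1$. Then $\|x(t)\|_X\le e^{CB}$ by \eqref{lip}. Again by \eqref{lip}, the undisturbed solution starting at $x_0$ has an output within $e^{CB}\nu$ of $\tilde y$ on $J$. Hence $\|y^i-y\|_J\le\kappa+e^{CB}\nu$. Now \eqref{inc} and \eqref{lip} give
\[
\|x(3\delta)\|_X\le e^{C'B}(\kappa+\nu),
\]
with $C'$ independent of $\kappa$. Take $\kappa=e^{-C'B}/4$ and $C_1$ large.
\end{proof}

\section{Input-to-state stabilization by output feedback}\label{sec:fb}

One cycle works if $N$ bounds the state and dominates the disturbances. The controller cannot check either condition. Theorem~\ref{thm:oss} ensures that a wrong guess is noticed before the solution blows up.

\begin{theorem}[Robust output feedback]\label{thm:fb}
Let Assumption~\ref{A2} hold. Then system \eqref{sys} has an ISS-stabilizing output feedback. More precisely, there is a polynomial gain $\gamma$ such that, for all $x_0\in X$, $N_0>0$ and bounded $d,v$, both $\|x(t)\|_X$ and (for almost every $t$) $\|u(t)\|_{L^\infty}$ are bounded by
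\[
2^{-t/2}\gamma(\|x_0\|_X+N_0)+\gamma(\|d\|+\|v\|).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The controller.}
Assume $g=0$ on $(-\infty,0]$, and put $\varepsilon:=1/(4C_1)$. By Assumption~\ref{A2} there is $K\ge2$ such that $b(s):=K+\varepsilon\log_+|s|$ satisfies, for $s\ne0$,
\begin{equation}\label{b2}
|g'(\log|s|)|\le b(s),\qquad|g(\log|s|)|\le b(s)^2,\qquad|f'(s)-g(\log|s|)|\le b(s)^{3/2}.
\end{equation}
For $N>0$ and with $C_2:=e^{2C_1K}$, define
\[
B(N):=2b(N),\qquad T(N):=3/B(N)\le1,\qquad S(N):=e^{C_1B(N)}N=C_2N\max\{1,N\}^{1/2}.
\]
Then $b(S(N))\le b(N)+B(N)/4\le B(N)$. Let $f_N$ be the $C^1$ function that equals $f$ on $[-S(N),S(N)]$ and is affine on each side of this interval. By \eqref{b2}, $f_N\in\Fc_{B(N)}$, with the function $g(\min\{\cdot,\log S(N)\})$.

The controller runs in cycles. Cycle $j$ starts at time $t_j$ with a guess $N_j$, and $t_0=0$. It applies the map of Proposition~\ref{prop:cycle} for $B(N_j)$, $f_{N_j}$ and $N_j$. It ends in one of two ways.
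\begin{itemize}
\item It is \emph{interrupted} at the first time $t\in[t_j,t_j+T(N_j))$ with $\|\tilde y(t)\|_Y\ge(2+|\omega|^{1/2})S(N_j)$, if there is one. Then $t_{j+1}:=t$ and $N_{j+1}:=\Gamma(N_j)$.
\item Otherwise it is \emph{completed}. Then $t_{j+1}:=t_j+T(N_j)$ and $N_{j+1}:=N_j/2$.
\end{itemize}
Here $\Gamma$ is a polynomial gain with $\Gamma(r)\ge\max\{2r,S(r)\}$, to be chosen in Step 2. Cycles of length zero are allowed. For continuous $\tilde y$ on a compact interval, the guesses stay bounded and only finitely many cycles occur. So these rules define an output feedback. Between decision times the control is a fixed function, and hence the closed-loop solution is unique.

\textbf{Step 2: The guess bounds the state.}
Let $\nu:=\|d\|+\|v\|$. We show that $\Gamma$ can be chosen so that, at every time $t$ of cycle $j$, including its endpoints,
\begin{equation}\label{guess}
\|x(t)\|_X\le\Gamma(\max\{N_j,\nu,\|x_0\|_X\}),\qquad\text{and}\qquad\|x(t)\|_X\le\Gamma(\max\{N_j,\nu\})\ \text{ if }t\ge1 .
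\end{equation}
The case $t=0$ is trivial. Put $T':=T(2N_j)$. On $(t-T',t)\cap[0,\infty)$, only guesses of size at most $2N_j$ have been used. This is clear if all earlier cycles were interrupted. Otherwise let $i<j$ be the last completed cycle. Then $N_{i+1}\le\dots\le N_j$ and $N_i=2N_{i+1}\le2N_j$. Moreover, cycle $i$ alone has length $T(N_i)\ge T'$.

On this window we therefore have $\|u\|\le S(2N_j)$ and $\|y\|\le(2+|\omega|^{1/2})S(2N_j)+\nu$. If $t\ge T'$, apply Theorem~\ref{thm:oss}(i) with $\theta=1$, and note that $e^{C/T'}\le C'\max\{1,N_j\}^{C'}$. If $t<T'\le1$, apply Theorem~\ref{thm:oss}(ii). This proves \eqref{guess} with a polynomial gain that does not depend on $\Gamma$. We choose $\Gamma$ to be at least as large. By the BIC property, the solution cannot blow up during a cycle.

\textbf{Step 3: The guesses are bounded.}
Put $\rho:=\max\{C_2\nu,(C_2\nu)^2\}\ge\nu$. If $N\ge\rho$, then $\nu\le e^{-C_1B(N)}N$. Call cycle $j$ \emph{correct} if $\|x(t_j)\|_X\le N_j$. We have two facts.
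\begin{enumerate}
\item[(a)] A correct cycle with $N_j\ge\rho$ is completed, and the next cycle is correct. Indeed, by Proposition~\ref{prop:cycle}(ii) the solution for $f_{N_j}$ stays bounded by $S(N_j)$. So it is also the solution for $f$, and it triggers no interruption.
\item[(b)] If a cycle with $N_j\ge\rho$ is interrupted, and if $N_j\ge\|x_0\|_X$ or $t_j\ge1$, then the next cycle is correct. This follows from \eqref{guess}.
\end{enumerate}
Let $R>0$ with $R\ge\rho$, and let $j_0$ be an index. Assume that $R\ge\|x_0\|_X$ or $t_{j_0}\ge1$. By (a) and (b), any block of consecutive cycles with $j\ge j_0$ and $N_j\ge R$ contains at most one interrupted cycle. If $N_{j_0}\le R$, each maximal block of this kind starts with a guess of at most $\Gamma(R)$. Writing $\Gamma^m$ for the $m$-fold composition, we conclude that
\begin{equation}\label{trap}
N_{j_0}\le R\quad\Rightarrow\quad N_j\le\Gamma^2(R)\ \text{ for all }j\ge j_0 .
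\end{equation}
In particular, all guesses are bounded by $\bar N:=\Gamma^2(\max\{\rho,\|x_0\|_X,N_0\})$. Each interruption at least doubles the guess, so infinitely many cycles are completed. Each of these lasts at least $T(\bar N)$. Hence $t_j\to\infty$, and the solution is global.

\textbf{Step 4: Decay.}
Fix $t\ge0$ and put $R:=\max\{\rho,2^{(4-t)/2}\bar N\}$. We claim that the guess in use at time $t$ is at most $\Gamma^2(R)$, and that $\|x(t)\|_X\le\Gamma^3(R)$. For $t\le4$ this follows from $R\ge\bar N$ and \eqref{guess}.

Let $t>4$, so that $R\le\bar N$. Let $j_1$ be the first index with $t_{j_1}\ge1$; then $t_{j_1}\le2$. Consider the possibly empty block of cycles with $N_j\ge R$ that starts at $j_1$. It contains at most one interruption. So it consists of at most two stretches along which the guess is halved at each step. Each stretch has at most $1+\log_2(\bar N/R)$ cycles. Hence there is $j_0\ge j_1$ with
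\[
N_{j_0}<R,\qquad t_{j_0}\le4+2\log_2(\bar N/R)\le t .
\]
The claim now follows from \eqref{trap} and \eqref{guess}.

Since $S\le\Gamma$, the control is also bounded by $\Gamma^3(R)$. Finally, $\Gamma^3(R)\le\Gamma^3(\rho)+2^{-t/2}\Gamma^3(4\bar N)$. Inserting the definitions of $\rho$ and $\bar N$ proves the theorem.
\end{proof}

\begin{remark}\label{rem:crit}
The proofs of Theorem~\ref{thm:oss}(ii) and Theorem~\ref{thm:fb} use \eqref{b} and \eqref{b2} only for finitely many values of $\varepsilon$, which are determined by $\Omega,\omega,\omega_c$. Both statements therefore also hold for \eqref{model} with $p=2$ if $|\lambda|$ is small enough, depending on these sets.
\end{remark}

\section{Failure of output-to-state stability for $p\ge2$}\label{sec:neg}

We now show that the exponent cannot be improved. Localized blow-up at this growth is a classical phenomenon \cite{Lacey,GV}. We prove the version that we need, using the auxiliary functions of Friedman and McLeod \cite{FM}.

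\begin{theorem}\label{thm:neg}
Let $f$ be given by \eqref{model} with $\lambda>0$.
\begin{enumerate}
\item[(i)] If $p>2$ and $\omega$ is not dense in $\Omega$, then \eqref{sys} is not OSS.
\item[(ii)] If $p=2$, $\Omega=\mathbb B_R$ and $\omega\subset\{10/\sqrt\lambda<|z|<R\}$, then \eqref{sys} is not OSS.
\item[(iii)] Suppose that $p>2$ and $\omega$ is not dense in $\Omega$, or that $p=2$ and $\Omega\setminus\omega$ contains a ball of radius greater than $10/\sqrt\lambda$. Then \eqref{sys} is not IOSS. Moreover, for every output feedback, even with $\omega_c=\Omega$ and $v=0$, the closed loop blows up for some initial state and some bounded disturbance.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale space and time so that $\lambda=1$. For (i) and (ii) it suffices to find a solution with $u=d=0$ that blows up in finite time and stays bounded on $\omega$. In case (i), translate $\Omega$ and choose $R$ so that $\mathbb B_{4R}\subset\Omega\setminus\omega$. Write $r:=|z|$.

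\textbf{Step 1: The blow-up rate.}
For large $A$ put $m:=R^2\log(1+A)$ and $x_0:=A(1-r^2/R^2)_+^m$. Where $r^2/R^2\ge n/(2m-2)$, we have $\Delta x_0\ge0$. At the other points, $x_0\ge e^{-n}A$ and $\Delta x_0\ge-2nA\log(1+A)$. Since $p\ge2$, we get $\Delta x_0+f(x_0)/2\ge0$ for large $A$.

The solution is positive for $t>0$, and $f$ is convex on $[0,\infty)$. The function $J_1:=x_t-f(x)/2$ satisfies
\[
(\partial_t-\Delta-f'(x))J_1=\tfrac12f''(x)|\nabla x|^2\ge0 .
\]
It vanishes on $\partial\Omega$ and is nonnegative at $t=0$. Hence $x_t\ge f(x)/2$. So the solution blows up at a time $T\le2\int_A^\infty ds/f(s)$, and $T\to0$ as $A\to\infty$. Put $\sigma:=T-t$. Integration over $(t,T)$ gives $\int_{x(z,t)}^\infty ds/f(s)\ge\sigma/2$, and hence
\begin{equation}\label{rate}
\log x\le(2/\sigma)^{1/(p-1)} .
\end{equation}

\textbf{Step 2: Proof of (i).}
Put $j:=2/(p-2)$ and $\alpha:=(p-2)/(2p-2)$. For $L>0$, take $A$ so large that $LT^\alpha\le R$. Define
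\[
U:=(r-2R+L\sigma^\alpha)^{-j}\qquad\text{where }r>2R-L\sigma^\alpha .
\]
On this region $U\ge(\operatorname{diam}\Omega)^{-j}$, and
\[
U_t=j\alpha L\,\sigma^{-p/(2p-2)}U^{p/2},\qquad|\nabla U|^2=j^2U^p,\qquad\Delta U\le j(j+1)U^{p-1}.
\]
We have $x<e^U$ at $t=0$, on $\partial\Omega$, and near the inner boundary of the region. Suppose that $x=e^U$ at some point, for the first time. At that point,
\[
U_t\le\Delta U+|\nabla U|^2+(1+U)^p\le CU^p .
\]
But there $U=\log x$, so \eqref{rate} gives $U_t\ge cLU^p$. The constants $c,C$ do not depend on $L$ or $A$, so this is impossible for large $L$. Hence $\log x\le R^{-j}$ for $r\ge3R$ and $t<T$.

\textbf{Step 3: Proof of (ii).}
Here the solution is radial. Take $A$ so large that $T\le1/10$. Put $P(s):=s\log(1+s)$, $a(t):=e^{-t}/4$ and $J_2:=x_r+a\,rP(x)$. Since $P''\ge0$, differentiation gives
\[
\Big(\partial_t-\partial_r^2-\frac{n-1}r\partial_r+\frac{n-1}{r^2}-f'+2aP'\Big)J_2\le-ar\,\big(f'P-fP'+P-2aPP'\big).
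\]
The right side is nonpositive. Indeed, with $\ell:=\log(1+s)$ we have $f'P-fP'=P\,s\ell/(1+s)\ge P(\ell-\frac12)$ and $2aP'\le(\ell+1)/2$. Also $J_2\le0$ at $r=0$, at $r=R$ and at $t=0$. The maximum principle gives $J_2\le0$, and so $x_r\le-rP(x)/8$.

If $x(9,t)>1$, integration over $0<r<9$ yields $\log\log x(0,t)-\log\log x(9,t)\ge81/16$. By \eqref{rate}, in all cases
\[
\log x(9,t)\le2e^{-81/16}/\sigma\le1/(36\sigma).
\]
For $9\le r\le R$ put $\varrho:=(10-r)_+$, $U:=\varrho^4/(36\sigma)+10t$ and $Z:=\varrho^4/(36\sigma^2)$. Then
\[
U_t=Z+10,\qquad\Delta U\le2\sqrt Z\le\tfrac12Z+2,\qquad|\nabla U|^2\le\tfrac49Z,\qquad(1+U)^2\le\tfrac1{18}Z+8 .
\]
So $e^U$ is a supersolution. It dominates $x$ at $r=9$ and at $r=R$. It also does so at $t=0$, because $x_0\le A(1+A)^{-r^2}\le1$ for $r\ge9$. By comparison, $x\le e$ for $r\ge10$ and $t<T$.

\textbf{Step 4: Proof of (iii).}
Steps 2 and 3 provide a ball $\mathbb B\subset\Omega\setminus\omega$ and a solution $x$ of $x_t=\Delta x+f(x)$ in $\mathbb B\times(0,T)$. It blows up at time $T$ and is bounded outside a smaller concentric ball. Take $\chi\in C_c^\infty(\mathbb B)$ with $\chi=1$ near the closure of the smaller ball. Then $\chi x$ solves \eqref{sys} with $u=0$, $y=0$ and the disturbance
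\[
d^0:=\chi f(x)-f(\chi x)-2\nabla\chi\cdot\nabla x-x\Delta\chi ,
\]
which we extend by zero for $t\ge T$. By interior gradient estimates, $d^0$ is bounded. So the system is not IOSS.

Given an output feedback and $N_0$, let $u^0$ be its response to $\tilde y=0$ on $[0,T]$. Then $\chi x$ solves the closed loop on $[0,T)$ with $v=0$ and the bounded disturbance $d^0-u^0$.
\end{proof}

\section{Discussion and outlook}\label{sec:dis}

\textbf{Relation to the Lyapunov theory of OSS.}
In \cite[Section 7]{CMW}, OSS is derived from a quadratic Lyapunov function. For a local sensor we argue in the opposite order: the trajectory estimate comes first, and the converse theorem of \cite{CMW} then supplies a Lyapunov function. The feedback does not need a global incremental estimate. It uses the non-incremental estimates of Theorem~\ref{thm:oss} everywhere, and the incremental estimate \eqref{inc} only near a trajectory that it creates itself.

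\textbf{Comparison with controllability results.}
At $p=2$ the undisturbed equation is null controllable for every $\lambda$ \cite{Crit}. Robust stabilizability by output feedback depends on $\lambda$. For a fixed geometry with a non-dense sensor set, it holds for small $\lambda>0$ by Remark~\ref{rem:crit}, and it fails for large $\lambda$ by Theorem~\ref{thm:neg}. We have not located the transition, and the constant $10$ is not optimized.

\textbf{Limitations.}
Theorem~\ref{thm:fb} is an existence result. Each cycle selects its control from a finite list, but we do not bound the length of this list. Sensing and actuation are distributed over open sets. Finally, Assumption~\ref{A2} requires the same leading behavior of $f'$ at $+\infty$ and $-\infty$. For $|s|\log^p(1+|s|)$ with $3/2\le p<2$ we prove IOSS, but we do not construct a feedback.

\appendix
\section*{Appendix}
\section{Classical facts}

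\textbf{(F1) The weight.}
By \cite[Lemma 1.1]{FI}, there is $\eta_0\in C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\Oc_0$. In particular $\partial_{\mathbf n}\eta_0<0$. The last two properties survive small $C^1$ perturbations, so they hold for some $\eta_0\in C^\infty(\overline\Omega)$. Put $\eta:=e^{\alpha\eta_0}-\max e^{\alpha\eta_0}-1$. Then $\nabla^2\eta=\alpha^2e^{\alpha\eta_0}(\nabla\eta_0\otimes\nabla\eta_0+O(1/\alpha))$, which gives \eqref{eta} for large $\alpha$.

\textbf{(F2) Hardy's inequality.}
Since $\phi_1$ is comparable to the distance from $\partial\Omega$, we have $\|w/\phi_1\|_{L^2}\le C(\Omega)\|\nabla w\|_{L^2}$ for $w\in H^1_0(\Omega)$.

\textbf{(F3) Growth.}
Let $\xi_t-\Delta\xi=a\xi+h$ with Dirichlet conditions, where $a,h$ are bounded and $a\le\alpha$ for some $\alpha\ge0$. The maximum principle and the Gaussian bound for the heat kernel give, for $s<t$,
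\[
\|\xi(t)\|_X\le e^{\alpha(t-s)}\Big(\min\big\{\|\xi(s)\|_X,\ (t-s)^{-n/4}\|\xi(s)\|_{L^2}\big\}+(t-s)\|h\|_{[s,t]}\Big).
\]

\textbf{(F4) Local estimates} \cite[Chapter III]{LSU}.
Let $Z:=((z+\mathbb B_r)\cap\Omega)\times(t-r^2,t)$. Let $\zeta$ be a weak solution of $\zeta_t-\Delta\zeta=a\zeta+h$ in $Z$ that vanishes on the part of the boundary in $\partial\Omega$, and let $|a|\le2r^{-2}$. Then
\[
|\zeta(z,t)|\le C(n)\big(r^{-n/2-1}\|\zeta\|_{L^2(Z)}+r^2\|h\|_{L^\infty(Z)}\big).
\]
If $z+\mathbb B_r\subset\Omega$, the same bound holds for $r|\nabla\zeta(z,t)|$.

\textbf{(F5) Fixed points} \cite{Gl}.
Let $\mathcal Z$ be a nonempty closed convex subset of a Banach space. A set-valued map of $\mathcal Z$ into itself has a fixed point if it has nonempty convex values, a closed graph and a relatively compact range.

\end{document}
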